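# FINDING LEAST-SQUARES SOLUTIONS AND BEST APPROXIMATION TUPLES WITH DYKSTRA'S ALGORITHM IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Dykstra's algorithm for finitely many closed convex sets in a Hilbert space. The sets need not intersect, and the set used at each step is drawn at random. For independent draws we prove the following alternative. Either there is no least-squares solution and the averages of the iterates tend to infinity in probability, or these averages are bounded in mean square and, almost surely, all their weak cluster points are least-squares solutions. No underrelaxation and no regularity of the sets is needed. If the draws are uniform and solutions exist, the long-run mean-square distance from the iterates to the solution nearest the starting point is at most the residual sum of squares. An example shows that the averages can diverge when the solution is not unique.

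The alternative extends to every reversible Markov order, for which the algorithm minimizes a weighted sum of squared distances between points of the sets. For bounded sets, we identify the cluster points under every irreducible Markov order as equilibria of a projection system. In dimension at least two, these equilibria have a variational characterization if and only if the order is reversible.

**Keywords:** Best approximation pair, convex set, Dykstra's algorithm, gap vector, Hilbert space, inconsistent feasibility problem, least-squares solution, projection, reversible Markov chain.

## 1 Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space} \tag{1}$$

and that

$$C_1,\dots,C_J \text{ are nonempty closed convex subsets of } X,\quad J\ge 2, \tag{2}$$

with projectors $P_1,\dots,P_J$. The sets may have no common point.

Two disjoint sets are handled well by projection methods. Alternating projections, Dykstra's algorithm [3] and, as Bauschke, Combettes, and Luke showed in [4], averaged alternating reflections all produce a *best approximation pair* whenever there is one (see also [5]). Thus a method built for intersecting sets solves, unchanged, the natural substitute problem.

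For more sets, the usual substitute is to fix weights $\lambda_j>0$ with sum $1$ and to look for a *least-squares solution*, that is, a minimizer of

$$\varphi\colon x\mapsto \textstyle\sum_{j}\lambda_j\|x-P_jx\|^2. \tag{3}$$

This is a two-set problem in a product space [8], [4, Section 4], but the resulting methods use all the sets at every step. The classical methods that use one set at a time behave quite differently.

1) If one set is bounded, cyclic projections approach a limit cycle [17]. Baillon, Combettes, and Cominetti [2] proved that, for $J\ge3$ and $\dim X\ge2$, no fixed function has these cycles as its minimizers.

2) For linear systems, least-squares solutions are recovered as a relaxation parameter tends to zero [7]. De Pierro [11] conjectured the same for convex sets, and this was disproved in [10].

3) For linear systems, random projections stay near the least-squares solution [23] and their averages converge to it [1, 13]. This relies on linearity. For convex sets, random projections can converge in distribution [18], but their mean is in general biased, as is typical of stochastic gradient methods with a constant step [12].

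Convergent one-set-at-a-time methods can be designed specifically for (3), for instance by applying [9] to the squared distances. We ask instead whether the two-set phenomenon survives: does some classical method for intersecting sets, using one projection per step, solve (3) without modification?

Given indices $j_1,j_2,\dots$, *Dykstra's algorithm* starts from $x_0\in X$ and $q_{0,1}=\dots=q_{0,J}=0$ and sets, for $n\ge1$,

$$x_n=P_{j_n}(x_{n-1}+q_{n-1,j_n}),\qquad q_{n,j}=\begin{cases}q_{n-1,j}+x_{n-1}-x_n,&\text{if } j=j_n;\\ q_{n-1,j},&\text{otherwise.}\end{cases} \tag{4}$$

Two classical results describe the cyclic order.

**Fact 1.1** *Suppose that the indices run cyclically through $1,\dots,J$.*

(i) *If $\bigcap_jC_j\ne\varnothing$, then $(x_n)$ converges in norm to the projection of $x_0$ onto $\bigcap_jC_j$.*

(ii) *If $J=2$ and best approximation pairs exist, then $(x_{2n-1},x_{2n})$ converges in norm to one of them.*

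*Proof.* (i): [6]. (ii): [3, Theorem 3.8]. ☐

Noncyclic orders were studied for intersecting sets in [19], and a simultaneous version for possibly disjoint sets in [20, 3]. The closest stochastic result that we know is due to Paeng, Park, and Ryu [24], who determined the drift of randomized coordinate updates of an averaged operator and used it to detect infeasibility.

We show that the answer to our question is (4) in random order. The sequences to monitor are

$$\bar x_n=\frac1n\sum_{k=1}^nx_k\qquad\text{and}\qquad b_{n,j}=\frac1{\nu_{n,j}}\sum_{k\le n,\ j_k=j}x_k\in C_j, \tag{5}$$

where $\nu_{n,j}$ counts the $k\le n$ with $j_k=j$, and $b_{n,j}=P_jx_0$ as long as $\nu_{n,j}=0$.

The random order and the corrections $q_{n,j}$ are both essential. Take $X=\mathbb R$, $C_1=\{-1\}$, $C_2=\{1\}$, $C_3=[0,+\infty[$, and equal weights, so that the least-squares solution is $0$. In the cyclic order, (4) repeats the values $-1,1,1$, whose mean is $1/3$. Uncorrected projections in uniformly random order take the values $-1,0,1$ with frequencies $1/3,1/6,1/2$, so their mean is $1/6$. For (4) in uniformly random order, Corollary 3.5 gives $\bar x_n\to0$ almost surely.

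To explain this difference, we assume from now on that

$$(j_n)_{n\ge1}\text{ is a stationary irreducible Markov chain on }\{1,\dots,J\}, \tag{6}$$

with transition matrix $K$ and stationary law $\lambda$, and we set $w_{ij}=\lambda_iK_{ij}$. The order is *reversible* if $w_{ij}=w_{ji}$ for all $i,j$, and *independent* if $w_{ij}=\lambda_i\lambda_j$ for all $i,j$. A *best approximation tuple* is a minimizer over $C_1\times\dots\times C_J$ of

$$\mathcal D(\mathbf z)=\tfrac12\textstyle\sum_{i,j}w_{ij}\|z_i-z_j\|^2. \tag{7}$$

Section 2 places (7) in the two-set framework of [4]. Section 3 contains the main result, Theorem 3.4: for every reversible order, the averages (5) obey a probabilistic form of the alternative in [4, Theorem 3.13]. Section 4 gives explicit bounds for uniform independent draws, with examples that limit possible improvements. Section 5 shows that reversibility is necessary for a variational principle when $\dim X\ge2$. A cyclic order is reversible only for $J=2$, which accounts for the special role of two sets.

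**Notation.** Elements of $X^J$ are written in boldface, and $\langle\mathbf y,\mathbf z\rangle=\sum_j\langle y_j,z_j\rangle$. Real $J\times J$ matrices act on $X^J$ in the obvious way. For $a\in\mathbb R^J$ and $x\in X$, we write $ax=(a_jx)_j$. The unit vectors of $\mathbb R^J$ are $\delta_1,\dots,\delta_J$, and $\mathbf 1=\sum_j\delta_j$. We set $\mathbf A=\{\mathbf 1x: x\in X\}$ and $\mathbf B=C_1\times\dots\times C_J$. The support function of $C_j$ is $\sigma_j$, and $\sigma(\mathbf q)=\sum_j\sigma_j(q_j)$. The normal cone map of $C$ is $N_C$, and $\mathbb E_n$ is expectation conditional on $j_1,\dots,j_n$. Each iterate takes finitely many values, so $X$ need not be separable.

## 2 The geometry of finitely many closed convex sets

Define the matrix $L$ by

$$(L\mathbf z)_j=\textstyle\sum_iw_{ij}(z_j-z_i). \tag{8}$$

Its rows and columns sum to zero. We have $\langle\mathbf z,L\mathbf z\rangle=\mathcal D(\mathbf z)$, and by irreducibility this vanishes only on $\mathbf A$. We call $\mathbf z\in\mathbf B$ an *equilibrium* if

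$$-L\mathbf z\in N_{\mathbf B}(\mathbf z),\quad\text{that is,}\quad(\forall j)\ \ z_j=P_j\big(\textstyle\sum_iw_{ij}z_i/\lambda_j\big). \tag{9}$$

For a cyclic order, the equilibria are the cycles of [2].

In the rest of this section, the order is reversible. Then $L$ is symmetric and $M=L+\lambda\lambda^{\mathsf T}$ is positive definite. Set $\Gamma=M^{-1}$. Since $M\mathbf 1=\lambda$,

$$\Gamma L=I-\mathbf 1\lambda^{\mathsf T}. \tag{10}$$

Write $\|\mathbf z\|_M^2=\langle\mathbf z,M\mathbf z\rangle$, and similarly for $\Gamma$. Then

$$\|\mathbf z-\mathbf 1x\|_M^2=\mathcal D(\mathbf z)+\big\|\textstyle\sum_j\lambda_jz_j-x\big\|^2. \tag{11}$$

Let the *gap vector* $\mathbf v$ be the element of $\overline{\mathbf B-\mathbf A}$ of least $M$-norm, and set

$$\gamma=\|\mathbf v\|_M,\qquad E=\textstyle\bigcap_j(C_j-v_j),\qquad\mathbf F=\{\mathbf 1e+\mathbf v: e\in E\}. \tag{12}$$

**Fact 2.1**

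(i) *The best approximation pairs relative to $(\mathbf A,\mathbf B)$ for the $M$-norm are the pairs $(\mathbf 1e,\mathbf 1e+\mathbf v)$ with $e\in E$.*

(ii) *Let $a_n\in X$ and $\mathbf z_n\in\mathbf B$ satisfy $\mathbf z_n-\mathbf 1a_n\to\mathbf v$. Then the weak cluster points of $(a_n)$ lie in $E$ and those of $(\mathbf z_n)$ lie in $\mathbf F$. If $E=\varnothing$, then $\|a_n\|\to+\infty$.*

*Proof.* Apply [4, Fact 2.3 and Proposition 2.5] in $(X^J,\|\cdot\|_M)$. ☐

**Proposition 2.2**

(i) *$\gamma^2=\inf\mathcal D(\mathbf B)$, and $\mathbf F$ is both the set of best approximation tuples and the set of equilibria.*

(ii) *$\sum_j\lambda_jv_j=0$ and $M\mathbf v=L\mathbf v$. The numbers $\alpha_j=\inf\langle(L\mathbf v)_j,C_j\rangle$ are finite and sum to $\gamma^2$.*

(iii) *If the order is independent, then $M=\operatorname{diag}(\lambda)$, $\gamma^2=\inf\varphi$, $E$ is the set of least-squares solutions, and $v_j=P_je-e$ for every $e\in E$.*

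*Proof.* (i): Use (11) and Fact 2.1(i), and note that (9) is the optimality condition for minimizing $\mathcal D$ over $\mathbf B$.

(ii): By the projection theorem, the infimum of $\langle M\mathbf v,\mathbf z-\mathbf 1x\rangle$ over $\mathbf z\in\mathbf B$ and $x\in X$ is $\gamma^2$. Since $x$ is unconstrained, $\sum_j\lambda_jv_j=\sum_j(M\mathbf v)_j=0$. The other claims follow.

(iii): Here $L=\operatorname{diag}(\lambda)-\lambda\lambda^{\mathsf T}$. Hence the point of $\mathbf B$ nearest to $\mathbf 1x$ is $(P_jx)_j$, at squared $M$-distance $\varphi(x)$. ☐

## 3 Dykstra's algorithm in a reversible order

We begin with properties that hold in any order. By (4), for $n\ge1$,

$$x_n+\textstyle\sum_jq_{n,j}=x_0\qquad\text{and}\qquad\sigma_{j_n}(q_{n,j_n})=\langle q_{n,j_n},x_n\rangle. \tag{13}$$

In particular, $\sigma(\mathbf q_n)$ is always finite. The next lemma rests on the known interpretation of (4) as dual coordinate descent [15].

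**Lemma 3.1** *Let $n\ge1$, $j=j_n$, and $\mathbf z\in\mathbf B$. Then*

$$\sigma_j(q_{n,j})+\tfrac12\|x_n\|^2+\tfrac12\|x_n-x_{n-1}\|^2\le\sigma_j(q_{n-1,j})+\tfrac12\|x_{n-1}\|^2 \tag{14}$$

*and*

$$\|x_n\|^2+\tfrac12\textstyle\sum_{k=1}^n\|x_k-x_{k-1}\|^2\le\|x_0\|^2+2n\max_i\|z_i\|^2. \tag{15}$$

*Hence $\|x_n\|=O(\sqrt n)$ and $\|\mathbf q_n\|=O(n)$, uniformly over all index sequences.*

*Proof.* We have $\sigma_j(q_{n-1,j})\ge\langle q_{n-1,j},x_n\rangle=\sigma_j(q_{n,j})-\langle x_{n-1}-x_n,x_n\rangle$, which is (14). To obtain (15), sum (14) and use

$$\sigma(\mathbf q_n)\ge\langle\mathbf q_n,\mathbf z\rangle=\sum_{k=1}^n\langle x_{k-1}-x_k,z_{j_k}\rangle\ge-\sum_{k=1}^n\big(\tfrac14\|x_k-x_{k-1}\|^2+\|z_{j_k}\|^2\big).$$

Finally, $\|\mathbf q_n\|\le\sum_{k\le n}\|x_k-x_{k-1}\|$, which is $O(n)$ by (15) and Cauchy–Schwarz. ☐

It is useful to store the current iterate together with the current correction. Set

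$$\mathbf s_n=\mathbf q_n+\delta_{j_n}x_n=\mathbf q_{n-1}+\delta_{j_n}x_{n-1}.$$

Then $\sum_js_{n,j}=x_0$, $x_n=P_{j_n}s_{n,j_n}$, and

$$\mathbf s_{n+1}-\mathbf s_n=(\delta_{j_{n+1}}-\delta_{j_n})x_n,\qquad\mathbb E_n\mathbf s_{n+1}-\mathbf s_n=-\lambda_{j_n}^{-1}L\delta_{j_n}x_n. \tag{16}$$

Consequently,

$$\mathbf s_{N+1}-\mathbf s_1=\mathbf m_N-NL\tilde{\mathbf b}_N,\qquad\text{where}\quad\tilde{\mathbf b}_N=\frac1N\sum_{n=1}^N\lambda_{j_n}^{-1}\delta_{j_n}x_n \tag{17}$$

and $(\mathbf m_N)$ is a martingale with $\mathbf m_0=0$ whose $n$th increment has norm at most $2\|x_n\|$.

Let $h_j(i)$ be the expected time that the chain needs to reach $j$ from $i$, with $h_j(j)=0$. Since the mean return time to $j$ is $1/\lambda_j$,

$$\mathbb E_nh_j(j_{n+1})=h_j(j_n)-1+\lambda_j^{-1}1_{\{j_n=j\}}. \tag{18}$$

Thus $\nu_{N,j}-N\lambda_j$ is within a constant of a martingale with bounded increments, and therefore

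$$\mathbb E(\nu_{N,j}-N\lambda_j)^2=O(N),\qquad\nu_{N,j}-N\lambda_j=o(N^{3/4})\ \text{ almost surely.} \tag{19}$$

*For the remainder of this section the order is reversible, and $c$ denotes constants that depend only on $K$.* The following inequality is the key step. It adapts to Markov orders the Lyapunov functions used for randomized coordinate descent [22].

**Lemma 3.2** *There are numbers $g_1,\dots,g_J\ge1$, depending only on $K$, such that*

$$R_n=\tfrac12g_{j_n}\|x_n\|^2+\textstyle\sum_j\big(g_j+h_j(j_n)\big)\sigma_j(q_{n,j})\qquad\text{and}\qquad W_n=\tfrac12\|\mathbf s_n\|_\Gamma^2+R_n$$

*satisfy $W_1\le c\|x_0\|^2$ and*

$$(\forall n\ge1)\qquad\mathbb E_nW_{n+1}\le W_n-\sigma(\mathbf q_n)-\langle x_n-x_0,x_n\rangle. \tag{20}$$

*Proof.* For each index $i$, set

$$\kappa_i=\lambda_i^{-1}-\tfrac12\textstyle\sum_jK_{ij}(\delta_j-\delta_i)^{\mathsf T}\Gamma(\delta_j-\delta_i).$$

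By reversibility, $L=\frac12\sum_{i,j}w_{ij}(\delta_j-\delta_i)(\delta_j-\delta_i)^{\mathsf T}$. Hence (10) gives

$$\textstyle\sum_i\lambda_i\kappa_i=J-\operatorname{tr}(\Gamma L)=1.$$

(This is Foster's identity for electrical networks [14].) By irreducibility, the equation $Kg-g=2(\kappa-\mathbf 1)$ therefore has a solution $g\in\mathbb R^J$. We add a constant to it so that $\min_jg_j=1$.

Now write $i=j_n$. We treat three parts of $W_n$ in turn. First, $\Gamma L\delta_i=\delta_i-\lambda_i\mathbf 1$ by (10), and $\langle s_{n,i},x_n\rangle=\sigma_i(q_{n,i})+\|x_n\|^2$ by (13). Expanding the square with (16) yields

$$\tfrac12\mathbb E_n\|\mathbf s_{n+1}\|_\Gamma^2-\tfrac12\|\mathbf s_n\|_\Gamma^2=-\lambda_i^{-1}\sigma_i(q_{n,i})-\kappa_i\|x_n\|^2+\langle x_0,x_n\rangle. \tag{21}$$

Second, let $H_n=\sum_jh_j(j_n)\sigma_j(q_{n,j})$. The only correction that changes at step $n+1$ has coefficient zero in $H_{n+1}$. Thus $H_{n+1}=\sum_jh_j(j_{n+1})\sigma_j(q_{n,j})$, and (18) gives

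$$\mathbb E_nH_{n+1}-H_n=\lambda_i^{-1}\sigma_i(q_{n,i})-\sigma(\mathbf q_n). \tag{22}$$

Third, let $G_n=R_n-H_n$. Multiplying (14) at step $n+1$ by $g_{j_{n+1}}$, we get $G_{n+1}\le G_n+\frac12(g_{j_{n+1}}-g_i)\|x_n\|^2$. Hence

$$\mathbb E_nG_{n+1}-G_n\le(\kappa_i-1)\|x_n\|^2. \tag{23}$$

The sum of (21)–(23) is (20). Finally, $\mathbf s_1=\delta_{j_1}x_0$, $H_1=0$, and $G_1\le\frac12g_{j_1}\|x_0\|^2$ by (14). ☐

When the sets do not intersect, $\sigma(\mathbf q_n)$ can tend to $-\infty$, so (20) does not keep $W_n$ bounded. We must subtract the drift. Set

$$\mathbf u_N=\mathbf s_{N+1}+NL\mathbf v\qquad\text{and}\qquad\Theta_N=\mathbb E\|\mathbf u_N\|_\Gamma^2+\textstyle\sum_{n=1}^N\mathbb E\|x_n\|^2.$$

**Proposition 3.3**

(i) *$\Theta_N=o(N^2)$.*

(ii) *If $0\in E$, then $\Theta_N\le cN(\|x_0\|^2+\gamma^2)$ and*

$$\sum_{n=1}^N\mathbb E\big(\tfrac34\|x_n\|^2-\langle x_0,x_n\rangle\big)\le c\|x_0\|^2+cN\gamma^2. \tag{24}$$

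*Proof.* Let $\ell_n=\langle\mathbf s_n,\mathbf v\rangle$. By (16) and the symmetry of $L$,

$$\mathbb E_n\ell_{n+1}-\ell_n=-\lambda_{j_n}^{-1}\langle(L\mathbf v)_{j_n},x_n\rangle\le-\lambda_{j_n}^{-1}\alpha_{j_n}.$$

Since $j_n$ has law $\lambda$, Proposition 2.2(ii) gives $\mathbb E\ell_{n+1}\le\mathbb E\ell_n-\gamma^2$. Therefore

$$\textstyle\sum_{n=1}^N\mathbb E\ell_n\ge N\,\mathbb E\ell_{N+1}+\frac12N^2\gamma^2.$$

On the other hand, $L\mathbf v=M\mathbf v$ implies $\frac12\|\mathbf u_N\|_\Gamma^2=\frac12\|\mathbf s_{N+1}\|_\Gamma^2+N\ell_{N+1}+\frac12N^2\gamma^2$. Summing (20), we obtain

$$\tfrac12\mathbb E\|\mathbf u_N\|_\Gamma^2+\mathbb ER_{N+1}+\sum_{n=1}^N\mathbb E\big(\sigma(\mathbf q_n)-\ell_n+\|x_n\|^2-\langle x_0,x_n\rangle\big)\le c\|x_0\|^2. \tag{25}$$

(i): Given $\varepsilon>0$, choose $\mathbf z\in\mathbf B$ and $y\in X$ with $\|\mathbf z-\mathbf 1y-\mathbf v\|\le\varepsilon$. From $\sigma(\mathbf q_n)\ge\langle\mathbf q_n,\mathbf z\rangle$ and (13), we get

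$$\sigma(\mathbf q_n)-\ell_n\ge\langle x_0-x_n,y\rangle-\langle x_n,v_{j_n}\rangle-\varepsilon\|\mathbf q_n\|.$$

As $\varepsilon$ is arbitrary, Lemma 3.1 shows that $\sigma(\mathbf q_n)-\ell_n\ge-o(n)$ uniformly over index sequences. It also gives $\langle x_0,x_n\rangle=O(\sqrt n)$ and, because $\sigma_j\ge\langle\cdot,z_j\rangle$, $R_{N+1}\ge-O(N)$. Now (i) follows from (25).

(ii): Here $\mathbf v\in\mathbf B$, so $\sigma_j\ge\langle\cdot,v_j\rangle$ for every $j$. Hence

$$\sigma(\mathbf q_n)-\ell_n\ge-\langle x_n,v_{j_n}\rangle\ge-\tfrac14\|x_n\|^2-c\gamma^2.$$

Since $\mathbf q_{N+1}=\mathbf u_N-NL\mathbf v-\delta_{j_{N+1}}x_{N+1}$, we also have

$$R_{N+1}\ge\tfrac12\|x_{N+1}\|^2-c\gamma\big(\|\mathbf u_N\|_\Gamma+N\gamma+\|x_{N+1}\|\big)\ge-\tfrac14\|\mathbf u_N\|_\Gamma^2-cN\gamma^2.$$

Thus (25) yields (24) with the additional term $\frac14\mathbb E\|\mathbf u_N\|_\Gamma^2$ on the left. The bound on $\Theta_N$ then follows from $\langle x_0,x_n\rangle\le\frac14\|x_n\|^2+\|x_0\|^2$. ☐

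**Theorem 3.4 (Dykstra's algorithm in a reversible order)** *Suppose that the order is reversible, let $x_0\in X$, and consider* (4)–(5). *Then the following hold.*

(i) *$\mathbb E\|\mathbf q_n/n+L\mathbf v\|\to0$ and $\mathbb E\|\mathbf b_n-\mathbf 1\bar x_n-\mathbf v\|\to0$.*

(ii) *If there is no best approximation tuple, then $\|\bar x_n\|\to+\infty$ in probability.*

(iii) *Suppose that best approximation tuples exist. Then:*

- (a) *Both expectations in* (i) *are $O(1/\sqrt n)$. Almost surely, $\mathbf q_n/n\to-L\mathbf v$ and $\mathbf b_n-\mathbf 1\bar x_n\to\mathbf v$.*
- (b) *$\sup_n\mathbb E\|\bar x_n\|^2<+\infty$. Almost surely, $(\bar x_n)$ and $(\mathbf b_n)$ have weak cluster points, those of $(\bar x_n)$ lie in $E$, and those of $(\mathbf b_n)$ are best approximation tuples.*
- (c) *With a constant $c$ that depends only on $K$,*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\|x_n-P_Ex_0\|^2\le c\gamma^2.$$

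*If the order is independent, then $E$ is the set of least-squares solutions, and case* (iii) *occurs exactly when this set is nonempty.*

*Proof.* (i): We have

$$\mathbf q_N+NL\mathbf v=\mathbf u_N-\delta_{j_{N+1}}x_N. \tag{26}$$

Applying $\Gamma$ to (17), and using (10) and $\sum_j\lambda_j\tilde b_{N,j}=\bar x_N$, we get

$$\tilde{\mathbf b}_N-\mathbf 1\bar x_N-\mathbf v=\frac1N\Gamma(\mathbf m_N+\mathbf s_1-\mathbf u_N),\qquad\tilde b_{N,j}-b_{N,j}=\Big(\frac{\nu_{N,j}}{N\lambda_j}-1\Big)b_{N,j}. \tag{27}$$

Here $\mathbb E\|\mathbf m_N\|^2\le4\Theta_N$. If $\nu_{N,j}\ge N\lambda_j/2$, then $\|b_{N,j}\|^2\le\frac2{N\lambda_j}\sum_{n\le N}\|x_n\|^2$. The complementary event has probability $O(1/N)$ by (19), and $\|b_{N,j}\|^2=O(N)$ always. Thus $\mathbb E\|b_{N,j}\|^2=O(1+\Theta_N/N)$. By (19), (26), (27), and Cauchy–Schwarz, both expectations in (i) are, at time $N$,

$$O\big(\sqrt{N+\Theta_N}\,/N\big). \tag{28}$$

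This tends to $0$ by Proposition 3.3(i).

(ii): By (i), every subsequence has a further subsequence along which $\mathbf b_n-\mathbf 1\bar x_n\to\mathbf v$ almost surely. Along it, $\|\bar x_n\|\to+\infty$ almost surely by Fact 2.1(ii).

(iii): A common translation of $x_0$ and the sets translates the iterates and leaves $\mathbf q_n$ and $\mathbf v$ unchanged. We may therefore assume that $P_Ex_0=0$. Then $\Theta_N=O(N)$ by Proposition 3.3(ii).

(a): The rate follows from (28). By (26), $\mathbb E\|\mathbf q_n/n+L\mathbf v\|^2=O(1/n)$, so $\mathbf q_n/n\to-L\mathbf v$ almost surely along the squares. For $k^2\le n<(k+1)^2$, (15) and Cauchy–Schwarz give $\|\mathbf q_n-\mathbf q_{k^2}\|=O(k^{3/2})$. Hence the whole sequence converges, and $\mathbf u_N/N\to0$ almost surely.

Next, $\Theta_N=O(N)$ implies $\sum_nn^{-3/2}\,\mathbb E\|x_n\|^2<+\infty$. By the martingale convergence theorem and Kronecker's lemma, almost surely $\mathbf m_N/N\to0$ and $\sum_{n\le N}\|x_n\|^2=o(N^{3/2})$. The latter gives $\|b_{N,j}\|=o(N^{1/4})$. Now (19) and (27) show that $\mathbf b_N-\mathbf 1\bar x_N\to\mathbf v$ almost surely.

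(b): We have $\mathbb E\|\bar x_N\|^2\le\Theta_N/N$. By Fatou's lemma, $(\bar x_n)$ almost surely has a bounded subsequence. The remaining claims follow from (a), Fact 2.1(ii), and Proposition 2.2(i).

(c): The sequence $(\mathbb E\bar x_N)$ is bounded, $\mathbb E\mathbf b_N\in\mathbf B$, and $\mathbb E\mathbf b_N-\mathbf 1\mathbb E\bar x_N\to\mathbf v$. So the weak cluster points of $(\mathbb E\bar x_N)$ lie in $E$. Since $P_Ex_0=0$, it follows that $\limsup\langle x_0,\mathbb E\bar x_N\rangle\le0$. Now divide (24) by $N$.

The final assertion follows from Proposition 2.2. ☐

**Corollary 3.5** *Suppose that the order is reversible and that $\mathbf f$ is a best approximation tuple.*

(i) *If $X$ is finite-dimensional and $E$ is bounded, then the distance from $\bar x_n$ to $E$ tends to $0$ almost surely.*

(ii) *Suppose that, for some $j$, every sequence $(y_n)$ in $C_j$ with $\langle(L\mathbf v)_j,y_n-f_j\rangle\to0$ converges in norm to $f_j$. (This holds, for instance, if $C_j$ is a ball and $(L\mathbf v)_j\ne0$.) Then, almost surely, the iterates $x_n$ with $j_n=j$ converge in norm to $f_j$, and $(\bar x_n)$ converges in norm to $f_j-v_j\in E$.*

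*Proof.* (i): The convex function $x\mapsto\max_j\operatorname{dist}(x,C_j-v_j)$ has the nonempty bounded zero set $E$, so it is coercive. It tends to $0$ along $(\bar x_n)$ by Theorem 3.4(iii)(a).

(ii): Let $\varepsilon_n=\|q_{n,j}/n+(L\mathbf v)_j\|$, which tends to $0$ almost surely. Since $L\mathbf f=L\mathbf v$, (9) and (13) give, whenever $j_n=j$,

$$0\le\langle(L\mathbf v)_j,x_n-f_j\rangle\le\varepsilon_n\|x_n-f_j\|.$$

Apply the hypothesis to $y_n=f_j+(x_n-f_j)/\max\{1,\|x_n-f_j\|\}$. This proves the first claim. Hence $b_{n,j}\to f_j$, and Theorem 3.4(iii)(a) gives the second. ☐

## 4 Uniform independent draws

In this section, the $j_n$ are independent and uniformly distributed. Thus $M=I/J$, and $E$ is the set of minimizers of $\varphi=\frac1J\sum_j\operatorname{dist}^2(\cdot,C_j)$. The constants can now be made explicit. We can also admit a relaxation parameter $t\in\,]0,1]$, by replacing the first formula in (4) with

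$$x_n=(1-t)x_{n-1}+tP_{j_n}\big(x_{n-1}+q_{n-1,j_n}/t\big). \tag{29}$$

The corrections are updated as before, and $t=1$ is Dykstra's algorithm.

**Theorem 4.1** *Suppose that $E\ne\varnothing$. Let $e=P_Ex_0$ and $S=\sum_j\|e-P_je\|^2$, and let $(x_n)$ be generated by* (29). *Then the following hold.*

(i) *For $N\ge J$, the average $\hat x_N=\frac1N\sum_{n=N}^{2N-1}x_n$ satisfies*
$$\mathbb E\varphi(\hat x_N)-\min\varphi\le\frac{57}N\Big(\frac{\|x_0-e\|^2}t+S\Big).$$

(ii) $\displaystyle\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\mathbb E\|x_n-e\|^2\le tS.$

*Proof.* Translate so that $e=0$. Then $\mathbf v\in\mathbf B$ and $S=\|\mathbf v\|^2=J\gamma^2$. Put $\beta=\|x_0\|^2/t+S$. For every $j$, let

$$d_{n,j}=P_j(x_n+q_{n,j}/t)-x_n\qquad\text{and}\qquad q'_{n,j}=q_{n,j}-td_{n,j}.$$

Then $\mathbf 1x_n+\mathbf d_n\in\mathbf B$ and $\sigma_j(q'_{n,j})=\langle q'_{n,j},x_n+d_{n,j}\rangle$. If $j_{n+1}=j$, then $x_{n+1}=x_n+td_{n,j}$ and $q_{n+1,j}=q'_{n,j}$.

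Set $\Psi_n=\frac12\|x_n\|^2+\sigma(\mathbf q_n)$ and $V_n=\frac1{2t}\|\mathbf q_n\|^2+\Psi_n$. If $j_{n+1}=j$, expanding the squares gives

$$V_{n+1}-V_n=\langle q_{n,j},x_n\rangle-\sigma_j(q_{n,j})-\tfrac12t(1-t)\|d_{n,j}\|^2.$$

Since $\sum_jq_{n,j}=x_0-x_n$, it follows that

$$J(\mathbb E_nV_{n+1}-V_n)\le-\langle x_n-x_0,x_n\rangle-\sigma(\mathbf q_n). \tag{30}$$

Let $\ell_n=\langle\mathbf q_n,\mathbf v\rangle\le\sigma(\mathbf q_n)$ and $\varepsilon_n=\frac1J\mathbb E\langle\mathbf d_n-\mathbf v,\mathbf v\rangle$. We have $\varepsilon_n\ge0$ because $\mathbf d_n\in\mathbf B-\mathbf A$. From $\mathbb E_n\mathbf q_{n+1}=\mathbf q_n-\frac tJ\mathbf d_n$, we get $\mathbb E\ell_{n+1}=\mathbb E\ell_n-t(\gamma^2+\varepsilon_n)$. Hence

$$\sum_{n<N}\mathbb E\ell_n=N\,\mathbb E\ell_N+t\sum_{n<N}(n+1)(\gamma^2+\varepsilon_n).$$

Sum (30) over $0\le n<N$, use $V_N\ge\frac1{2t}\|\mathbf q_N\|^2+\ell_N$, and complete the square with $\mathbf y_N=\mathbf q_N+\frac{t(N+J)}J\mathbf v$. This gives

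$$\frac J{2t}\mathbb E\|\mathbf y_N\|^2+t\sum_{n<N}(n+1)\varepsilon_n+\sum_{n<N}\mathbb E\langle x_n-x_0,x_n\rangle\le\frac J2\|x_0\|^2+tS\Big(N+\frac J2\Big). \tag{31}$$

As $\langle x_n-x_0,x_n\rangle\ge-\frac14\|x_0\|^2$, we obtain, for $N\ge J$,

$$\frac J{t^2}\mathbb E\|\mathbf y_N\|^2\le3N\beta\qquad\text{and}\qquad\sum_{n<N}(n+1)\varepsilon_n\le\tfrac32N\beta. \tag{32}$$

(i): Let $j=j_{n+1}$. The inequality $\sigma_j(q_{n,j})\ge\langle q_{n,j},x_n+d_{n,j}\rangle$ gives $\Psi_{n+1}\le\Psi_n-\frac t2\|d_{n,j}\|^2$. Also, $\ell_{n+1}\ge\ell_n-\frac t4\|d_{n,j}\|^2-t\|v_j\|^2$. Since $\Psi_{2N}\ge\ell_{2N}$, summing and taking expectations yields

$$\textstyle\sum_{n<2N}\mathbb E\|\mathbf d_n\|^2\le2J\|x_0\|^2/t+8NS\le8N\beta.$$

Let $\mathbf d=\frac1N\sum_{n=N}^{2N-1}\mathbf d_n$. Then $\frac{tN}J(\mathbf d-\mathbf v)=\mathbf y_N-\mathbf y_{2N}+\mathbf m$, where $\mathbf m$ is a sum of martingale differences with

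$$\frac J{t^2}\mathbb E\|\mathbf m\|^2\le\sum_{n<2N}\mathbb E\|\mathbf d_n\|^2\le8N\beta.$$

By (32), $\frac1J\mathbb E\|\mathbf d-\mathbf v\|^2\le3(3+6+8)\beta/N=51\beta/N$. Finally, $\mathbf 1\hat x_N+\mathbf d\in\mathbf B$, so

$$\mathbb E\varphi(\hat x_N)\le\frac1J\mathbb E\|\mathbf d\|^2=\gamma^2+\frac2N\sum_{n=N}^{2N-1}\varepsilon_n+\frac1J\mathbb E\|\mathbf d-\mathbf v\|^2\le\gamma^2+\frac{6\beta}N+\frac{51\beta}N.$$

(ii): By (31), the points $a_N=\frac1N\sum_{n<N}\mathbb Ex_n$ are bounded. By (32),

$$\frac1N\sum_{n<N}\mathbb E\mathbf d_n=-\frac J{tN}\mathbb E\mathbf q_N\to\mathbf v,$$

and the left-hand side lies in $\mathbf B-\mathbf 1a_N$. By Fact 2.1(ii), the weak cluster points of $(a_N)$ lie in $E$, so $\limsup\langle x_0,a_N\rangle\le0$. Now divide (31) by $N$. ☐

**Remark 4.2** The bounds in Theorem 4.1 involve neither the dimension nor any regularity constant of the sets. Part (ii) also shows that the behavior De Pierro conjectured for underrelaxed cyclic projections does occur for (29). As $t\downarrow0$, the iterates concentrate, in long-run mean square, at a single least-squares solution, namely the one nearest to $x_0$.

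The next example shows that the bound $tS$ cannot be multiplied by an absolute constant smaller than $1$.

**Example 4.3** Let $a_1,\dots,a_J$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{J-1}$. Let $C_j=\{x:\langle a_j,x\rangle=1\}$ and $t=1$. Then $E=\{0\}$ and $S=J$. The corrections are normal to the hyperplanes, so $x_n=P_{j_n}x_{n-1}$ and

$$\mathbb E\|x_n\|^2=\Big(1-\frac1{J-1}\Big)\mathbb E\|x_{n-1}\|^2+1.$$

Hence $\mathbb E\|x_n\|^2\to J-1=(1-1/J)S$.

The cluster point statement of [4] was later upgraded to weak convergence [5]. No such upgrade of Theorem 3.4(iii)(b) is possible, even in $\mathbb R^3$.

**Example 4.4** Let $X=\mathbb R^3$, $x_0=0$, $t=1$, and

$$C_1=\mathbb R\times\{(1,-1)\},\quad C_2=\mathbb R\times\{(-1,-1)\},\quad C_3=\{y: y_1\ge0,\ y_3\ge0,\ y_2^2\le2y_1y_3\}.$$

*Then $E=[0,+\infty[\,\times\{(0,-2/3)\}$, but $(\bar x_n)$ is almost surely unbounded.*

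*Proof.* For $y_3<0$ we have $\operatorname{dist}(y,C_3)\ge|y_3|$, with equality exactly when $y_1\ge0$ and $y_2=0$. This gives $E$, and $v_3=(0,0,2/3)$.

Let $\xi_n$ and $-\tau_n$ be the second and third coordinates of $s_{n,3}$. By Theorem 3.4, $\tau_n/n\to2/9$ almost surely. The corrections $q_{n,1}$ and $q_{n,2}$ have first coordinate $0$. Hence the first coordinate of $x_n$ changes only when $j_n=3$, and it is always nonnegative. Moreover, if $j_n=3$, then $x_n=P_3(0,\xi_n,-\tau_n)$. When $\tau_n>0$, the formula for the projector onto the Lorentz cone shows that the first two coordinates of this point are

$$\frac{\xi_n^2}{2\theta_n}\quad\text{and}\quad\frac{\xi_n^3}{\theta_n(\theta_n+\tau_n)},\qquad\text{where }\theta_n=\sqrt{\tau_n^2+2\xi_n^2}. \tag{33}$$

Let $\eta_n$ equal $1$ if $(j_n,j_{n+1})=(1,3)$, $-1$ if $(j_n,j_{n+1})=(2,3)$, and $0$ otherwise. Fix $r\ge2$. For large $N$ and $N\le n\le4N$, we have $N/5\le\tau_n\le N$. Then (16) and (33) give

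$$\xi_{n+1}\ge\begin{cases}\xi_n+\eta_n-400r^3/\sqrt N,&\text{if }\xi_n\le3r\sqrt N;\\ \xi_n/2,&\text{otherwise.}\end{cases} \tag{34}$$

Consider the event that

$$\sum_{n=k}^{l-1}\eta_n\ge(400r^3+5r)\frac{l-k}{\sqrt N}-\sqrt N\qquad\text{whenever }N\le k\le l\le4N.$$

The sequence $(\eta_n)$ is stationary, $1$-dependent, centered, and uncorrelated, with variance $2/9$. By the invariance principle, the probability of this event is bounded away from $0$ for large $N$. The events for $N=8,8^2,\dots$ are independent, so almost surely infinitely many of them occur.

Take a large $N$ for which the event occurs. Suppose that $\xi_k\ge-r\sqrt N$ for some $k\in[N,2N]$, and let $l\in[3N,4N]$. If $\xi_n\le3r\sqrt N$ for all $n\in[k,l[$, then (34) gives $\xi_l\ge(4r-1)\sqrt N$. Otherwise, we apply (34) from the last such $n$ with $\xi_n>3r\sqrt N$ and get $\xi_l\ge(\frac32r-1)\sqrt N$.

Thus $|\xi_n|\ge r\sqrt N$ throughout $[N,2N]$ or throughout $[3N,4N]$. For large $N$, the index $3$ is drawn in the first half of that interval. By (33), the first coordinate of $x_n$ is then at least $r^2/3$ on the second half. Hence $\|\bar x_{4N}\|\ge r^2/24$. Since $r$ is arbitrary, the claim follows. ☐

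## 5 Irreversible orders

We return to (4) and allow any chain satisfying (6). For bounded sets, the cluster points can be identified by a fluid limit argument of the kind used in queueing theory.

**Theorem 5.1** *Suppose that all the sets $C_j$ are bounded. Then an equilibrium $\mathbf z$ exists. Almost surely, $\mathbf q_n/n\to-L\mathbf z$ and every weak cluster point of $(\mathbf b_n)$ is an equilibrium.*

*Proof.* By Jensen's inequality, the self-map of $\mathbf B$ defined by the right-hand sides in (9) is nonexpansive for the norm $(\sum_j\lambda_j\|z_j\|^2)^{1/2}$. It has a fixed point $\mathbf z$ by the Browder–Göhde–Kirk theorem [16].

The iterates are bounded, so almost surely $\mathbf m_n/n\to0$ and $\nu_{n,j}/n\to\lambda_j$ for all $j$. Fix such a sample path and a free ultrafilter on $\mathbb N$. Let $\hat X\supset X$ be the corresponding ultrapower, which is a Hilbert space. The classes of sequences in $C_j$ form a bounded closed convex set $\hat C_j$; let $\hat{\mathbf B}=\prod_j\hat C_j$. For $\tau\in[0,1]$, let $Q(\tau)$ and $Z(\tau)$ be the classes of

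$$\Big(\frac1n\mathbf q_{\lfloor n\tau\rfloor}\Big)_n\qquad\text{and}\qquad\Big(\frac1n\sum_{1\le k\le n\tau}\lambda_{j_k}^{-1}\delta_{j_k}x_k\Big)_n.$$

These curves vanish at $0$ and are Lipschitz, hence differentiable almost everywhere. By (17), $Q=-LZ$.

Let $0\le\tau<\tau+h\le1$. The convergence of the frequencies gives $Z_j(\tau+h)-Z_j(\tau)\in h\hat C_j$. Let $(y_n)$ be a sequence in $C_j$, with class $\hat y$. For $n\tau<k\le n(\tau+h)$ with $j_k=j$, we have $\langle q_{k,j},x_k-y_n\rangle\ge0$ and $\|q_{k,j}-q_{\lfloor n\tau\rfloor,j}\|=O(nh+1)$. Summing over these $k$ and dividing by $\lambda_jn^2$, we obtain

$$\big\langle Q_j(\tau),\,Z_j(\tau+h)-Z_j(\tau)-h\hat y\big\rangle\ge-O(h^2).$$

Therefore $Z'(\tau)\in\hat{\mathbf B}$ and $Q(\tau)\in N_{\hat{\mathbf B}}(Z'(\tau))$ for almost every $\tau$.

The function $\psi(\tau)=\sup\langle Q(\tau),\hat{\mathbf B}-\mathbf z\rangle$ is Lipschitz and nonnegative, and $\psi(0)=0$. For almost every $\tau$, it majorizes $\langle Q(\cdot),Z'(\tau)-\mathbf z\rangle$, with equality at $\tau$. Using (9), we get, almost everywhere,

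$$\psi'=\langle-LZ',Z'-\mathbf z\rangle\le-\mathcal D(Z'-\mathbf z).$$

Hence $\mathcal D(Z'-\mathbf z)=0$, and so $LZ'=L\mathbf z$, almost everywhere. Thus $Q(1)=-LZ(1)=-L\mathbf z$. As the ultrafilter is arbitrary, $\mathbf q_n/n\to-L\mathbf z$ and $L\mathbf b_n\to L\mathbf z$ in norm.

A weak cluster point $\mathbf b$ of $(\mathbf b_n)$ therefore lies in $\mathbf B$ and satisfies $L\mathbf b=L\mathbf z$. Then $\mathbf b-\mathbf z\in\mathbf A$, so $\langle L\mathbf z,\mathbf b-\mathbf z\rangle=0$. Together with $-L\mathbf z\in N_{\mathbf B}(\mathbf z)$, this gives $-L\mathbf b\in N_{\mathbf B}(\mathbf b)$. ☐

Our last result extends the theorem of Baillon, Combettes, and Cominetti from cyclic orders to all Markov orders. The device of testing with families in which all sets but one are singletons is theirs [2].

**Theorem 5.2** *Suppose that $\dim X\ge2$. Then the following are equivalent.*

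(i) *The order is reversible.*

(ii) *There is a function $\Phi\colon X^J\to\mathbb R$ such that, for all nonempty compact convex sets $C_1,\dots,C_J$, the equilibria are exactly the minimizers of $\Phi$ over $C_1\times\dots\times C_J$.*

*Proof.* (i)⇒(ii): Take $\Phi=\mathcal D$ and use Proposition 2.2(i).

(ii)⇒(i): Let $\mathbf z\ne\mathbf z'$ differ only in the $k$th component. Take $C_k=[z_k,z_k']$ and $C_j=\{z_j\}$ for $j\ne k$. Since $L_{kk}>0$, this family has exactly one equilibrium. Hence

$$\langle(L\mathbf z')_k,z'_k-z_k\rangle\le0\quad\Rightarrow\quad\Phi(\mathbf z')<\Phi(\mathbf z). \tag{35}$$

Suppose that the order is not reversible. By Kolmogorov's criterion [21, Theorem 1.7], there is a closed path along which the products of the $w_{ij}$ in the two directions differ. Take a shortest one. Its vertices are distinct and their number $l$ is at least $3$. We label them $1,\dots,l$, with indices modulo $l$, so that

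$$\textstyle\prod_kw_{k+1,k}>\prod_kw_{k,k+1}. \tag{36}$$

We claim that $w_{ij}=0$ for distinct nonadjacent vertices $i,j$ of this path. These vertices split it into two arcs. Write the two sides of (36) accordingly as $p_1p_2$ and $p_1'p_2'$, so that $p_1,p_2>0$. By minimality, after exchanging $i$ and $j$ if necessary, $p_1w_{ji}=p_1'w_{ij}$ and $p_2w_{ij}=p_2'w_{ji}$. If one of $w_{ij},w_{ji}$ were positive, both would be, and then $p_1p_2=p_1'p_2'$. This proves the claim.

By (36), the ratios $w_{k-1,k}/w_{k+1,k}$ have product less than $1$. Increase each of them so that the product becomes $1$, and take partial products. This yields $\omega_1,\dots,\omega_l>0$ with

$$w_{k+1,k}\,\omega_k>w_{k-1,k}\,\omega_{k-1}\qquad(k\bmod l).$$

Identify a two-dimensional subspace of $X$ with $\mathbb C$. We choose $z_1,\dots,z_l\in\mathbb C$ with $\operatorname{Im}(\bar z_kz_{k+1})=\omega_k$ for all $k$ modulo $l$, as follows. Put $z_1=1$ and pick $z_2,\dots,z_{l-1}$ successively. Each ranges over a line that misses $0$, so we can arrange that $z_{l-1}\notin\mathbb R$. The two remaining conditions are then independent real linear equations for $z_l$. Set $z_j=0$ for $j>l$. By the claim, for $k\le l$,

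$$\langle(L\mathbf z)_k,\mathrm iz_k\rangle=\operatorname{Im}\big(\bar z_k(L\mathbf z)_k\big)=w_{k-1,k}\,\omega_{k-1}-w_{k+1,k}\,\omega_k<0. \tag{37}$$

Let $\mu=\exp(2\pi\mathrm i/N)$, and pass from $\mathbf z$ to $\mu\mathbf z$ by changing the components $1,\dots,l$ one at a time. By (37) and continuity, each of these moves satisfies the hypothesis of (35) when $N$ is large. That hypothesis is invariant under rotations of $\mathbb C$. Therefore

$$\Phi(\mathbf z)>\Phi(\mu\mathbf z)>\dots>\Phi(\mu^N\mathbf z)=\Phi(\mathbf z),$$

which is absurd. ☐

## References

[1] F. Bach and E. Moulines, Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$, in *Advances in Neural Information Processing Systems,* vol. 26, 2013.

[2] J.-B. Baillon, P. L. Combettes, and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *J. Funct. Anal.,* vol. 262, pp. 400–408, 2012.

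[3] H. H. Bauschke and J. M. Borwein, Dykstra's alternating projection algorithm for two sets, *J. Approx. Theory,* vol. 79, pp. 418–443, 1994.

[4] H. H. Bauschke, P. L. Combettes, and D. R. Luke, Finding best approximation pairs relative to two closed convex sets in Hilbert spaces, *J. Approx. Theory,* vol. 127, pp. 178–192, 2004.

[5] H. H. Bauschke and W. M. Moursi, On the Douglas–Rachford algorithm, *Math. Program.,* vol. 164, pp. 263–284, 2017.

[6] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in *Lecture Notes in Statistics,* vol. 37, pp. 28–47. New York: Springer-Verlag, 1986.

[7] Y. Censor, P. P. B. Eggermont, and D. Gordon, Strong underrelaxation in Kaczmarz's method for inconsistent systems, *Numer. Math.,* vol. 41, pp. 83–92, 1983.

[8] P. L. Combettes, Inconsistent signal feasibility problems: Least-squares solutions in a product space, *IEEE Trans. Signal Process.,* vol. 42, pp. 2955–2966, 1994.

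[9] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.,* vol. 25, pp. 1221–1248, 2015.

[10] R. Cominetti, V. Roshchina, and A. Williamson, A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections, *Optimization,* vol. 68, pp. 3–12, 2019.

[11] A. R. De Pierro, From parallel to sequential projection methods and vice versa in convex feasibility: Results and conjectures, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications,* pp. 187–201. Amsterdam: North-Holland, 2001.

[12] A. Dieuleveut, A. Durmus, and F. Bach, Bridging the gap between constant step size stochastic gradient descent and Markov chains, *Ann. Statist.,* vol. 48, pp. 1348–1382, 2020.

[13] E. N. Epperly, G. Goldshlager, and R. J. Webber, Randomized Kaczmarz with tail averaging, arXiv:2411.19877, 2024.

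[14] R. M. Foster, The average impedance of an electrical network, in *Reissner Anniversary Volume: Contributions to Applied Mechanics,* pp. 333–340. Ann Arbor, MI: Edwards, 1949.

[15] N. Gaffke and R. Mathar, A cyclic projection algorithm via duality, *Metrika,* vol. 36, pp. 29–54, 1989.

[16] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory,* Cambridge: Cambridge University Press, 1990.

[17] L. G. Gubin, B. T. Polyak, and E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.,* vol. 7, pp. 1–24, 1967.

[18] N. Hermer, D. R. Luke, and A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, arXiv:2205.15897, 2022.

[19] H. Hundal and F. Deutsch, Two generalizations of Dykstra's cyclic projections algorithm, *Math. Program.,* vol. 77, pp. 335–355, 1997.

[20] A. N. Iusem and A. R. De Pierro, On the convergence of Han's method for convex programming with quadratic objective, *Math. Program.,* vol. 52, pp. 265–284, 1991.

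[21] F. P. Kelly, *Reversibility and Stochastic Networks,* Chichester: Wiley, 1979.

[22] Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, *Math. Program.,* vol. 152, pp. 615–642, 2015.

[23] D. Needell, Randomized Kaczmarz solver for noisy linear systems, *BIT,* vol. 50, pp. 395–403, 2010.

[24] J. Paeng, J. Park, and E. K. Ryu, Coordinate-update algorithms can efficiently detect infeasible optimization problems, arXiv:2305.12211, 2023.
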